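\documentclass[fontsize=10pt,headings=small]{scrartcl}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Gabor scattering cannot be made shallower: a depth hierarchy for stable networks on harmonic tones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
\noindent
This paper shows that a layer of Gabor scattering cannot be traded for width, learned filters or other nonlinearities while the layerwise stability bound is kept. For every $m\geq2$, two classes of tones with $N$ harmonics and nested amplitude modulations are constructed. An average over the $m$-th layer of Gabor scattering separates them with a margin independent of $N$. For every network with $m-1$ nonlinear layers, the mean outputs on the two classes differ by at most $CLN^{-1/(40m)}$, where $L$ is the product of the operator norms of the linear layers. The network may have any width and arbitrary nonexpansive activations, and need not be convolutional. Removing one layer therefore costs a power of $N$ in $L$, at every depth. In particular, additional parameters alone do not let a stable network on the spectrogram match one of the same depth on two-layer Gabor scattering. The proof also gives a polynomial gap between any two consecutive depths for spectrally normalized networks on $\R^n$.

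\section{Introduction}
\noindent
A scattering transform alternates a fixed filter bank with the modulus. Mallat \cite{Mallat} introduced it with wavelets as a mathematical model of a convolutional neural network (CNN), and And\'en and Mallat \cite{AndenMallat} showed that its second layer describes the amplitude modulations of a sound. Wiatowski and B\"olcskei \cite{WB} extended the construction to general frames and nonlinearities, and Czaja and Li \cite{CzajaLi} developed a time-frequency version.

Bammer, D\"orfler and Harar \cite{BDH} studied \textit{Gabor scattering} (GS), which uses a Gabor frame in each layer, on a model of musical tones. They found that the first layer displays the harmonics and the second their envelopes. In their experiments with little training data, a CNN did better on GS than on the Gabor transform (GT) alone. Since GS is computed from the spectrogram, it contains no additional information, and they expected that a network with more trainable parameters would close the gap.

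This leads to a basic question. \textit{Does a scattering layer achieve something that a shallower network cannot achieve, however wide it is and however well its filters are chosen?} Without a constraint the answer is no, by universal approximation. The natural constraint is the one on which the stability results of \cite{Mallat,WB,BDH} rest. Each layer is nonexpansive, so the product $L$ of the operator norms of the linear layers is at most one.

In the present contribution we answer the question at every depth $m\geq 2$. We construct random tones $f^0,f^1$ with $N$ harmonics and norm at most $2$ such that
\begin{itemize}
\item one average over the $m$-th layer of GS separates $f^0$ from $f^1$ with a margin depending only on $m$, with probability tending to one as $N\to\infty$;
\item every network $\Net$ with $m-1$ nonlinear layers satisfies
\begin{equation}\label{eq:intro}
\|\E\Net(f^0)-\E\Net(f^1)\|\leq C\,L(\Net)\,N^{-1/(40m)},
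\end{equation}
and needs $L(\Net)\geq N^{1/(40m)}/C$ to reach the same margin.
\end{itemize}
The constant $C$ depends neither on $N$ nor on the width or the weights. The precise statement is Theorem~\ref{thm:main} in Section~\ref{sec:main}.

\subsection{Convolutional Neural Networks (CNNs) and Depth}
\noindent
For scattering transforms, depth has mostly been examined through the decay of the energy in deep layers \cite{Mallat,Waldspurger,CzajaLi}. H\"aberle and B\"olcskei \cite{HB} study separation capacity in the sense of Cover, and Getter and Trapasso \cite{GT} obtain sharp deformation stability at full depth. These results describe scattering networks themselves. They do not compare them with all networks of smaller depth.

For general networks, most depth separations bound the number of neurons. Eldan and Shamir \cite{ES} and Daniely \cite{Daniely} separate one hidden layer from two. Telgarsky \cite{Telgarsky} separates distant depths by rapidly oscillating functions, and Safran \cite{Safran} has recently given an exponential $L_2$ depth hierarchy for ReLU networks. For sufficiently regular input distributions, superpolynomial size separations between large constant depths would settle open problems on threshold circuits \cite{VS}.

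The closest earlier work we know at unlimited width is that of Parkinson, Ongie, Willett, Shamir and Srebro \cite{Parkinson}. It gives an exponential gap in the sum of the squared weights, between one and two hidden ReLU layers. Networks with layers of operator norm at most one are studied in \cite{Anil,Neumayer}, where limitations of particular activations are found; see also \cite{DepthBounds} for depth bounds in that setting. The gap in \eqref{eq:intro} is polynomial. It holds between all consecutive depths, for all nonexpansive activations at once and at constant margin, and the deeper network is an explicit transform without learned parameters.

\subsection{Nested Modulations Resolved by Gabor Scattering}
\noindent
We describe the idea behind the construction. The envelope of each harmonic is a constant plus $N$ sinusoidal modulations. The amplitudes of these modulations vary on a slower time scale, again as a constant plus $N$ sinusoids, and so on. On each of the $m$ levels the amplitudes are multiplied by random signs. The two classes differ only on the slowest level. There, either all modulation rates are present, or a random quarter of them is present with doubled amplitude.

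GS undoes one level per layer: the GT isolates the amplitudes and the modulus removes their signs. The work lies in showing that no network proceeds faster, although a wide layer can form products of coefficients and many other features. We prove two implications. If the input of a neuron is nearly affine in each single sign of level $\ell$, then no single sign of level $\ell+1$ has much influence on it (Lemma~\ref{lem:flat}). Variables of little influence gain little curvature from the neuron's nonlinearity (Lemma~\ref{lem:layer}). Hence, after $j$ layers, all levels beyond $j$ still enter in a nearly multi-affine way.

Several tools are borrowed. Cascades of modulations were proposed as a model of natural sounds by Turner and Sahani \cite{TS}. Comparing two product laws with equal second moments through third derivatives is Lindeberg's method, whose combination with small influences is familiar from \cite{MOO}. Raz and Tal \cite{RazTal} likewise show that shallow circuits cannot distinguish two distributions by controlling sums of derivatives along a path between them. The random selectors in Lemma~\ref{lem:flat} are a classical decoupling device, cp.~\cite{BT}.

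\section{Materials and Methods}
\noindent
We write $\|\cdot\|$ for Euclidean and Hilbert space norms, $|x|$ for the entrywise modulus, $\odot$ for the entrywise product, and $\one$ for the vector of ones. Complex spaces are regarded as real ones. A map is nonexpansive if it is $1$-Lipschitz.

\subsection{Gabor Scattering}
\noindent
Let $T_xf(t)=f(t-x)$ and $M_\omega f(t)=e^{2\pi i\omega t}f(t)$, on $L^2(\R)$ or on $\ell^2(\mathbb Z)$. We recall the transform of \cite{BDH}.

\begin{Definition}[Gabor Scattering]
Let $\{M_{\beta_\ell j}T_{\alpha_\ell k}g_\ell\}_{j,k}$ be a Gabor frame, of $L^2(\R)$ for $\ell=1$ and of $\ell^2(\mathbb Z)$ for $\ell\geq2$. Put
$$U_\ell[\beta_\ell j]f(k)=|\langle f,M_{\beta_\ell j}T_{\alpha_\ell k}g_\ell\rangle|,\qquad k\in\mathbb Z.$$
The $\ell$-th layer of GS consists of the sequences $U_\ell[\beta_\ell j_\ell]\cdots U_1[\beta_1j_1]f$.
\end{Definition}

Fix integers $m,N\geq2$ and let $K=2N+1$. We use the orthonormal Gabor bases given by
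$$g_1=1_{[0,1)},\quad\alpha_1=\beta_1=1,\qquad\quad g_\ell=K^{-1/2}1_{\{0,\dots,K-1\}},\quad\alpha_\ell=K,\quad\beta_\ell=1/K\quad(\ell\geq2).$$
Our classifier is a normalized average over channels of the $m$-th layer,
\begin{equation}\label{eq:Phi}
\Phi_m(f)=N^{-m/2}\sum_{j_1,\dots,j_m=1}^N U_m[j_m/K]\cdots U_2[j_2/K]\,U_1[j_1]f(0).
\end{equation}

\subsection{Stable Networks}

\begin{Definition}[Network]\label{def:net}
Fix an integer $p\geq2$. A \emph{unit} is either a nonexpansive map from $\R^{p'}$, $p'\leq p$, into a Euclidean space, or the Euclidean norm on a space of any finite dimension. A \emph{nonlinear layer} splits its input into finitely many blocks of coordinates and applies a unit to each block. A \emph{network with $k$ layers} is a map
$$\Net=W_{k+1}\circ\sigma^{(k)}\circ W_k\circ\cdots\circ\sigma^{(1)}\circ W_1$$
from a Hilbert space to some $\R^d$, with nonlinear layers $\sigma^{(j)}$ and continuous affine maps $W_j$. Its \emph{stability bound} $L(\Net)$ is the product of the operator norms of the linear parts of $W_1,\dots,W_{k+1}$.
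\end{Definition}

\begin{Remark}
The number of units is unrestricted, and they may all be different. The definition covers ReLU, sigmoids, the complex modulus, sorting and max-pooling on groups of size at most $p$, and $\ell^2$-pooling on groups of any size. Convolutions of any length, channel mixing, subsampling and average pooling belong to the affine maps. Skip connections can be written with identity units. The function $\Phi_m$ involves finitely many coefficients in each layer, so it is a network with $m$ layers and $L(\Phi_m)\leq1$.
\end{Remark}

\subsection{Musical Signal Model}\label{sec:model}
\noindent
Throughout the paper,
\begin{equation}\label{eq:param}
\rho=\frac1{200m},\qquad\mu=\Big(\frac\rho3\Big)^m=(600m)^{-m},\qquad\eps=N^{-1/(40m)},
\end{equation}
and $C$ denotes constants that depend only on $m$ and $p$. We first describe the amplitudes abstractly.

\begin{Definition}[Modulation Cascade]\label{def:cascade}
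For $2\leq\ell\leq m$ let $B_\ell:\R^{n_\ell}\to\R^{n_{\ell-1}}$ be a matrix with orthonormal columns and entries of modulus at most $N^{-1/2}$. Write $n=n_1$ and assume $N\leq n\leq(3N)^m$ and $n_m\geq3^{1-m}n$. Given $Z_\ell\in[-1,1]^{n_\ell}$ for $1\leq\ell\leq m$, define downwards
\begin{equation}\label{eq:cascade}
a_m=\one,\qquad Y_\ell=Z_\ell\odot a_\ell,\qquad a_{\ell-1}=\one+\rho B_\ell Y_\ell,\qquad X=Y_1.
\end{equation}
For $c\in\{0,1\}$, the random vector $X^c$ is obtained by choosing all entries of $Z_1,\dots,Z_m$ independently. Those of $Z_1,\dots,Z_{m-1}$ are uniform signs, and those of $Z_m$ have law $\nu^c$, where
$$\nu^0=\tfrac12(\delta_{-1/2}+\delta_{1/2}),\qquad\nu^1=\tfrac34\delta_0+\tfrac18(\delta_{-1}+\delta_1).$$
\end{Definition}

Both laws have mean $0$ and variance $\frac14$. Their first absolute moments are $\frac12$ and $\frac14$. By induction we always have $\|Y_\ell\|\leq\|a_\ell\|\leq2\sqrt n$.

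To obtain tones, we index $\R^{n_\ell}$ by pairs $(\mathbf j;k)$ with $\mathbf j\in\{1,\dots,N\}^\ell$ and $0\leq k<K^{m-\ell}$, and take
\begin{equation}\label{eq:cos}
(B_\ell y)(\mathbf j;Kk+r)=\sqrt{\frac2K}\sum_{j=1}^Ny(\mathbf j,j;k)\cos\frac{2\pi jr}K,\qquad\mathbf j\in\{1,\dots,N\}^{\ell-1},\quad0\leq r<K.
\end{equation}
These matrices satisfy Definition~\ref{def:cascade} with $n_\ell=N^\ell K^{m-\ell}$. Choose $w\in\mathcal C_c^\infty(0,1)$ with $0\leq w\leq1$ and $\|1-w\|_{L^2(0,1)}\leq1/N$. The \textit{nested tone of class $c$} is
\begin{equation}\label{eq:tone}
f^c(t)=\sum_{j=1}^NA_j(t)e^{2\pi ijt},\qquad A_j(t)=n^{-1/2}\sum_kX^c(j;k)\,w(t-k).
\end{equation}
It has fundamental frequency $1$ and smooth, compactly supported envelopes, which change sign. Up to a common factor, which would rescale both sides of our comparison alike, these signals lie in the space of tones $\mathcal T$ of \cite{BDH}.

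Let $f^c_\circ$ be the signal obtained with $g_1$ in place of $w$. It is an isometric image of $n^{-1/2}X^c$. Since $0\leq w\leq1$, the tone $f^c$ is the image of $n^{-1/2}X^c$ under a linear contraction. Moreover, $|\sum_{j=1}^Ny_je^{2\pi ijt}|\leq\sqrt N\|y\|$. Therefore
\begin{equation}\label{eq:circ}
\|f^c\|\leq2,\qquad\|f^c-f^c_\circ\|\leq2N^{-1/2}.
\end{equation}

\section{Theoretical Results}
\noindent
In Sections~\ref{sec:prelim}--\ref{sec:shallow} we consider an arbitrary modulation cascade. We use Khintchine's inequality in the following form. If $\xi_r\in[-1,1]$ are independent and symmetric and $v_r$ are Euclidean vectors, then
\begin{equation}\label{eq:khin}
\Big(\E\Big\|\sum_r\xi_rv_r\Big\|^q\Big)^{1/q}\leq\sqrt q\,\Big(\sum_r\|v_r\|^2\Big)^{1/2},\qquad q\geq2.
\end{equation}
We also use the Efron--Stein inequality $\E\|u-\E u\|^2\leq\sum_r\E\|u-E_ru\|^2$ for a function $u$ of independent variables, where $E_r$ averages over the $r$-th variable.

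\subsection{Properties of Modulation Cascades}\label{sec:prelim}

\begin{Lemma}[Amplitudes]\label{lem:mom}
Let the entries of $Z_1,\dots,Z_m$ be independent, symmetric and bounded by $1$. For $q\geq2$,
\begin{equation}\label{eq:mom}
\max_r\|a_{\ell-1}(r)-1\|_{L^q}\leq\rho\sqrt q\,\max_i\|a_\ell(i)\|_{L^q}.
\end{equation}
The peak amplitude $a_\ell^*=\max_r|a_\ell(r)|$ satisfies
\begin{equation}\label{eq:peak}
\E\big[(a_\ell^*)^2\,1_{\{a_\ell^*>1/\eps\}}\big]\leq C/N,\qquad\E(a_\ell^*)^2\leq C\eps^{-2}.
\end{equation}
\end{Lemma}

\begin{proof}
The vector $a_\ell$ is independent of $Z_\ell$, and the rows of $B_\ell$ have norm at most one. Thus \eqref{eq:khin}, conditionally on $a_\ell$, and the triangle inequality in $L^{q/2}$ give \eqref{eq:mom}. It follows that $\|a_\ell(r)\|_{L^q}\leq(1+\sqrt q)^m$. For $q=2+40m(m+1)$, the first expectation in \eqref{eq:peak} is at most $\eps^{q-2}\E(a_\ell^*)^q\leq CnN^{-m-1}\leq C/N$. The second estimate follows from the first.
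\end{proof}

In order to differentiate with respect to the signs, we introduce the \textit{softened cascade} with parameter $\tau\in[0,1]$. Start from independent entries as in Definition~\ref{def:cascade}, with the law $(1-\tau)\nu^0+\tau\nu^1$ on level $m$. Then replace each entry on each level, independently with probability $\eps^2$, by a uniform variable on $[-1,1]$. We write $\E_\tau$ for expectation in this model and $X$ for its output.

The law of each entry $z$ now dominates $\eps^2/2$ times Lebesgue measure on $[-1,1]$. Hence every vector-valued $\mathcal C^1$ function $u$ satisfies
\begin{equation}\label{eq:poinc}
\E\|u(z)-\E u(z)\|^2\leq\frac12\Big(\int_{-1}^1\|u'\|\Big)^2\leq\int_{-1}^1\|u'\|^2\leq2\eps^{-2}\,\E\|u'(z)\|^2.
\end{equation}

Define contractions $J_1=I$ and $J_{\ell+1}=\rho J_\ell\operatorname{diag}(Z_\ell)B_{\ell+1}$, and let $e_{\ell,i}\in\R^n$ be the $i$-th column of $J_\ell$. By \eqref{eq:cascade},
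\begin{equation}\label{eq:dir}
X=x_\ell+\sum_ia_\ell(i)Z_\ell(i)\,e_{\ell,i},\qquad e_{\ell+1,i}=\rho\sum_rB_{\ell+1}(r,i)Z_\ell(r)\,e_{\ell,r}.
\end{equation}
Here $x_\ell$ and $e_{\ell,i}$ depend only on $Z_1,\dots,Z_{\ell-1}$, and $a_\ell$ depends only on $Z_{\ell+1},\dots,Z_m$.

We call a map $F$ from $\R^n$ into a Hilbert space \textit{smooth} if it has bounded derivatives of every positive order. We write $\partial_{\ell,i}^jF(x)=D^jF(x)[e_{\ell,i},\dots,e_{\ell,i}]$, and $\|D^jF(x)\|$ is the Hilbert--Schmidt norm. As $J_\ell$ is a contraction,
\begin{equation}\label{eq:hs}
\sum_i\|\partial_{\ell,i}F\|^2\leq\|DF\|^2,\qquad\sum_{i,i'}\|D^2F[e_{\ell,i},e_{\ell,i'}]\|^2\leq\|D^2F\|^2.
\end{equation}

\begin{Lemma}[Softening and Concentration]\label{lem:conc}
Let $F:\R^n\to\R^d$ be nonexpansive and $c\in\{0,1\}$. Then
$$\|\E F(X^c)-\E_cF(X)\|\leq8\eps\sqrt n.$$
If $d\leq n/N$, then also $\E\|F(X^c)-\E F(X^c)\|^2\leq C\eps^2n$.
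\end{Lemma}

\begin{proof}
Couple the cascade of class $c$ with its softening, which we mark by primes. We have
$$Y_\ell-Y_\ell'=(Z_\ell-Z_\ell')\odot a_\ell+Z_\ell'\odot(a_\ell-a_\ell').$$
By independence, the first term has mean square at most $4\eps^2\cdot4n$. The second has norm at most $\rho\|Y_{\ell+1}-Y_{\ell+1}'\|$ and vanishes for $\ell=m$. Hence $\E\|X^c-X'\|^2\leq64\eps^2n$, which proves the first claim.

By this coupling, it suffices to prove the second claim in the softened model. By uniform approximation we may take $F$ smooth. Then $\|DF\|^2\leq d$. The Efron--Stein inequality and \eqref{eq:peak}--\eqref{eq:hs} bound the variance by
$$2\eps^{-2}d\sum_\ell\E_c(a_\ell^*)^2\leq C\eps^{-4}n/N\leq C\eps^2n.\qedhere$$
\end{proof}

\subsection{Demodulation with $m$ Layers}

\begin{Proposition}[Layer $m$]\label{prop:deep}
Put $\gamma_\ell=(\rho/\sqrt2)^{\ell-1}$. For $2\leq\ell\leq m$ let $V_\ell:\R^{n_{\ell-1}}\to\R^{n_\ell}$ be nonexpansive, with
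\begin{equation}\label{eq:demod}
V_\ell\big(\gamma_{\ell-1}(\one+\rho B_\ell y)\big)=\gamma_\ell|y|\qquad\text{for all }y\in\R^{n_\ell}.
\end{equation}
Then $\phi(x)=(n\,n_m)^{-1/2}\langle\one,V_m\cdots V_2|x|\rangle$ satisfies
$$\E\phi(X^0)-\E\phi(X^1)\geq4\mu,\qquad\operatorname{Var}\phi(X^c)\leq C\eps^2.$$
\end{Proposition}

\begin{Remark}
If all amplitudes $a_\ell$ were nonnegative, each layer would remove one level exactly. The only error comes from the rare entries at which an amplitude is negative.
\end{Remark}

\begin{proof}
\textit{Step 1}: Take $q=4m$. Since $\rho\sqrt q\leq\frac12$, induction in \eqref{eq:mom} gives $\|a_\ell(r)\|_{L^q}\leq2$ and $\|a_\ell(r)-1\|_{L^q}\leq4\rho\sqrt m$. Every real $a$ satisfies $|a|-a\leq2|a-1|^{2m}$. Therefore
\begin{equation}\label{eq:over}
\Big(\E\big\||a_\ell|-a_\ell\big\|^2\Big)^{1/2}\leq2(16m\rho^2)^m\sqrt n\leq2\mu\sqrt n.
\end{equation}

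\textit{Step 2}: Let $u_1=|X^c|$ and $u_\ell=V_\ell u_{\ell-1}$. For $2\leq\ell\leq m$ we have $|Y_{\ell-1}|=|a_{\ell-1}|$, so \eqref{eq:demod} gives
$$\big\|u_\ell-\gamma_\ell|Y_\ell|\big\|\leq\|u_{\ell-1}-\gamma_{\ell-1}a_{\ell-1}\|\leq\big\|u_{\ell-1}-\gamma_{\ell-1}|Y_{\ell-1}|\big\|+\big\||a_{\ell-1}|-a_{\ell-1}\big\|.$$
Since $Y_m=Z_m$, estimate \eqref{eq:over} yields $\E\|u_m-\gamma_m|Z_m|\|\leq2m\mu\sqrt n$. The first absolute moments of $\nu^0$ and $\nu^1$ differ by $\frac14$. Thus
$$\E\phi(X^0)-\E\phi(X^1)\geq\frac{\gamma_m}4\sqrt{\frac{n_m}n}-4m\mu\geq\frac14\Big(\frac\rho3\Big)^{m-1}-4m\mu=146m\mu.$$
The variance bound is Lemma~\ref{lem:conc} for the nonexpansive function $\sqrt n\,\phi$.
\end{proof}

\subsection{Networks with Fewer Layers}\label{sec:shallow}

\subsubsection{Curvature, Influence and Drift}
\noindent
We first express the dependence on $\tau$ by a differential operator. Put
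$$\psi(s)=\frac12\int(z-s)_+^2\,d(\nu^1-\nu^0)(z),\qquad s\in[-1,1],$$
so that $|\psi|\leq2$. The measure $\nu^1-\nu^0$ annihilates quadratic polynomials. Taylor's formula therefore gives $\int u\,d(\nu^1-\nu^0)=\int_{-1}^1u'''\psi$ for $u\in\mathcal C^3[-1,1]$.

Define $\kappa=2\eps^{-2}(1-\eps^2)\psi$ outside $\{0,\pm\frac12,\pm1\}$, and $\kappa=0$ on this set. Then $|\kappa|\leq4\eps^{-2}$. An entry $z$ of level $m$ in the softened cascade satisfies
$$\frac d{d\tau}\E_\tau u(z)=(1-\eps^2)\int u\,d(\nu^1-\nu^0)=\E_\tau[\kappa(z)u'''(z)].$$
By the product rule, \eqref{eq:dir} and $a_m=\one$, every smooth $F$ satisfies
\begin{equation}\label{eq:drift}
\frac d{d\tau}\E_\tau F(X)=\E_\tau\,\mathcal AF(X),\qquad\mathcal AF:=\sum_i\kappa(Z_m(i))\,\partial_{m,i}^3F.
\end{equation}

\begin{Definition}[Curvature, Influence, Drift]
For a smooth map $F=(F_k)_k$ with finitely many Hilbert space valued blocks, put
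\begin{align*}
\Delta_\ell(F)^2&=\sup_{y,\tau}\ \frac1n\,\E_\tau\sum_i\|\partial_{\ell,i}^2F(X+y)\|^2,\\
\Gamma_\ell(F)^2&=\sup_{y,\tau}\ \frac1n\,\E_\tau\sum_k\max_i\|\partial_{\ell,i}F_k(X+y)\|^2,\\
\Theta(F)^2&=\sup_{y,\tau}\ \frac1n\,\E_\tau\|\mathcal AF(X+y)\|^2.
\end{align*}
The suprema run over deterministic $y\in\R^n$ and $\tau\in[0,1]$.
\end{Definition}

The curvature $\Delta_\ell$ and the drift $\Theta$ do not depend on the division into blocks. They do not increase when $F$ is followed by a nonexpansive affine map. The influence $\Gamma_\ell$ has no such property and has to be estimated anew in each layer.

Let $G$ be a standard Gaussian vector in $\R^n$, independent of the cascade, and put $SF(x)=\E F(x+\eps G)$. By Jensen's inequality and the supremum over $y$, the operator $S$ increases neither $\Delta_\ell$ nor $\Theta$.

We need two standard identities for the Hermite expansion $u=\sum_{j\geq0}u_j$ of a vector-valued function of $G$, where $u_j$ is the component of degree $j$. For smooth $u$,
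\begin{equation}\label{eq:hermite}
\|\E D^ru(G)\|^2=r!\,\E\|u_r\|^2,\qquad\E\|D^ru(G)\|^2=\sum_jj(j-1)\cdots(j-r+1)\,\E\|u_j\|^2.
\end{equation}
Let $P$ be smooth and nonexpansive, with values in a Euclidean space. Then so is $Q=SP$. Since $\|DP\|^2\leq n$, the first identity, applied to $u(G)=DP(x+\eps G)$, gives the first of the pointwise bounds
\begin{equation}\label{eq:smooth}
\|D^{r+1}Q\|^2\leq r!\,\eps^{-2r}n\quad(r\geq0),\qquad\|Q-P\|\leq\eps\sqrt n.
\end{equation}
The second follows from $\E\|G\|\leq\sqrt n$.

\begin{Lemma}[Curvature Controls the Next Influence]\label{lem:flat}
Let $P=(P_k)_k$ be smooth and nonexpansive, with blocks of arbitrary finite dimensions, and let $Q=SP$. For $1\leq\ell<m$,
$$\Gamma_{\ell+1}(Q)\leq C\eps^{-3}\big(\Delta_\ell(Q)+N^{-1/4}\big).$$
\end{Lemma}

\begin{Remark}
By \eqref{eq:dir}, a derivative on level $\ell+1$ is a sum of derivatives on level $\ell$ with small coefficients and random signs. We would like to apply Khintchine's inequality, but the summands depend on the signs. Small curvature means that each summand hardly depends on its own sign, and this turns out to suffice.
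\end{Remark}

\begin{proof}
Fix $y$ and $\tau$, and condition on all levels other than $\ell$. In Steps 1--3 expectations are conditional. Write $Z=Z_\ell$ and $B=B_{\ell+1}$. Let $u_r(Z)=\partial_{\ell,r}Q(X+y)$, with blocks $u_{r,k}$. By \eqref{eq:dir},
\begin{equation}\label{eq:next}
\partial_{\ell+1,i}Q_k(X+y)=\rho\sum_rB(r,i)Z(r)\,u_{r,k}(Z),\qquad\frac{\partial u_r}{\partial Z(r')}=a_\ell(r')\,D^2Q(X+y)[e_{\ell,r},e_{\ell,r'}].
\end{equation}

\textit{Step 1}: We decouple the signs. Put $\theta=N^{-1/2}$ and let $\chi_r$ be independent Bernoulli variables of mean $\theta$, independent of $Z$. Obtain $Z^*$ from $Z$ by resampling the entries with $\chi_r=1$. Conditionally on $\chi$, the vector $Z^*$ has the law of $Z$, so it is independent of $\chi$. Define
$$v_r(Z)=\theta^{-1}\,\E[\chi_ru_r(Z^*)\mid Z].$$
If $E_r$ averages over $Z(r)$ and $T=\prod_r\big(I-\theta(I-E_r)\big)$, then $v_r=E_rTu_r$.

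\textit{Step 2}: We compare $u_r$ with $v_r$. The $E_r$ are commuting orthogonal projections in $L^2$, and hence
$$(I-T)^2\leq I-T\leq\theta\sum_{r'}(I-E_{r'}).$$
Write $u_r-v_r=(I-E_r)u_r+E_r(I-T)u_r$ and apply \eqref{eq:poinc} in each variable. With \eqref{eq:hs}, \eqref{eq:smooth} and \eqref{eq:next} this gives
\begin{equation}\label{eq:uv}
\sum_r\E\|u_r-v_r\|^2\leq4\eps^{-2}(a_\ell^*)^2\Big(\E\sum_r\|\partial_{\ell,r}^2Q(X+y)\|^2+\theta\eps^{-2}n\Big).
\end{equation}
The columns of $B$ are unit vectors, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cs}
\sum_k\max_i\Big\|\sum_rB(r,i)Z(r)(u_{r,k}-v_{r,k})\Big\|^2\leq\sum_r\|u_r-v_r\|^2.
\end{equation}

\textit{Step 3}: We estimate the decoupled sum. It can be written as
$$\sum_rB(r,i)Z(r)v_{r,k}=\theta^{-1}\,\E[b_{i,k}\mid Z],\qquad b_{i,k}=\sum_rB(r,i)\chi_rZ(r)\,u_{r,k}(Z^*).$$
Given $\chi$ and $Z^*$, the variables $Z(r)$ with $\chi_r=1$ are independent and symmetric. Apply \eqref{eq:khin} with $q=2+\log n$, and bound the maximum over the at most $n$ indices $i$ by the $\ell^q$ norm. Since $n^{2/q}\leq e^2$ and $B(r,i)^2\leq1/N$, we obtain
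$$\E\big[\max_i\|b_{i,k}\|^2\,\big|\,\chi,Z^*\big]\leq\frac{e^2q}N\sum_r\chi_r\|u_{r,k}(Z^*)\|^2.$$
Now use Jensen's inequality, the independence of $\chi$ and $Z^*$, and $\sum_r\|u_r\|^2\leq\|DQ\|^2\leq n$. As $q\leq C/\eps$,
\begin{equation}\label{eq:dec}
\E\sum_k\max_i\Big\|\sum_rB(r,i)Z(r)v_{r,k}\Big\|^2\leq\frac{e^2q\,n}{\theta N}\leq C\eps^{-1}N^{-1/2}n.
\end{equation}

\textit{Step 4}: We remove the conditioning. The sum $\sum_r\|\partial_{\ell,r}^2Q\|^2$ never exceeds $\eps^{-2}n$. Splitting according to whether $a_\ell^*\leq1/\eps$ and using \eqref{eq:peak}, we see that the mean of the right side of \eqref{eq:uv} is at most
$$C\eps^{-4}n\big(\Delta_\ell(Q)^2+N^{-1}\big)+C\eps^{-6}N^{-1/2}n.$$
Together with \eqref{eq:next}, \eqref{eq:cs} and \eqref{eq:dec}, this proves the lemma.
\end{proof}

\subsubsection{Passing Through One Nonlinear Layer}
\noindent
A unit need not be differentiable, so we have to smooth it. A fixed smoothing scale is not adequate at unlimited width, because a unit may be almost constant on most signals and steep on a few. We therefore smooth each unit at the scale of the local standard deviation of its own input.

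Let $\sigma$ be a unit on $\R^{p'}$ and let $\mathcal E$ be the Hilbert space of square integrable $\R^{p'}$-valued functions of $G$. Fix $\zeta>0$. For $u\in\mathcal E$ put $\bar u=\E u$ and $h(u)=(\|u-\bar u\|^2+\zeta^2)^{1/2}$.

\begin{Lemma}[Smoothing a Unit]\label{lem:unit}
There is a nonexpansive $\mathcal C^\infty$ map $\Sigma$ on $\mathcal E$ such that
$$\|\Sigma(u)-\sigma(\bar u)\|\leq h(u),\qquad\|D^j\Sigma(u)\|_{\mathrm{op}}\leq C_j\,h(u)^{1-j}\quad(j\geq1),$$
where $C_j$ depends only on $j$ and $p$.
\end{Lemma}

\begin{proof}
The $j$-th derivative of a Hilbert space norm at $v\neq0$ has operator norm at most $C_j\|v\|^{1-j}$, independently of the dimension. In particular $\|D^jh\|_{\mathrm{op}}\leq C_jh^{1-j}$. If $\sigma$ is the Euclidean norm, then
$$\Sigma(u)=(\|u\|^2+\zeta^2)^{1/2}=(\|\bar u\|^2+h(u)^2)^{1/2}$$
has all the stated properties.

Otherwise $p'\leq p$. Let $\xi$ be a centered isotropic Gaussian vector in $\R^{p'}$ with $\E\|\xi\|^2=1$ and density $\omega$. Put
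$$\widetilde\sigma(v,s)=\E\,\sigma(v+s\xi)=\int\sigma(z)\,s^{-p'}\omega\Big(\frac{z-v}s\Big)dz,\qquad\Sigma(u)=\widetilde\sigma(\bar u,h(u)).$$
The approximation bound is immediate, and
$$\|\Sigma(u)-\Sigma(u')\|^2\leq\|\bar u-\bar u'\|^2+(h(u)-h(u'))^2\leq\|u-u'\|^2.$$
A partial derivative of order $j\geq1$ of the kernel in $(v,s)$ equals $s^{-p'-j}$ times a fixed Schwartz function of $(z-v)/s$, and has integral zero. After differentiating, we may thus replace $\sigma(z)$ by $\sigma(z)-\sigma(v)$, whose norm is at most $\|z-v\|$. This gives $\|D^j\widetilde\sigma(v,s)\|_{\mathrm{op}}\leq C_js^{1-j}$. The chain rule and the bounds on $D^jh$ finish the proof.
\end{proof}

\begin{Lemma}[One Layer Costs One Level]\label{lem:layer}
There is $N_0=N_0(m,p)$ such that the following holds for $N\geq N_0$, $1\leq j\leq m-1$ and $\delta\geq N^{-1/4}$. Let $P$ be a smooth nonexpansive map from $\R^n$ into a Euclidean space, with
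$$\Delta_\ell(P)\leq\delta\quad(j\leq\ell\leq m),\qquad\Theta(P)\leq\delta,$$
and let $\sigma$ be a nonlinear layer. Then there is a smooth nonexpansive map $F$ with $\|F-\sigma\circ P\|\leq4\eps\sqrt n$ everywhere and
$$\Delta_\ell(F)\leq\eps^{-10}\delta\quad(j+1\leq\ell\leq m),\qquad\Theta(F)\leq\eps^{-10}\delta.$$
\end{Lemma}

\begin{proof}
\textit{Step 1}: We construct $F$. Let $\sigma_k$ be the units of $\sigma$ and $P_k$ the corresponding blocks of $P$. Choose $\zeta>0$ so small that $\sum_k\zeta^2\leq\eps^2$, and let $\Sigma_k$ be given by Lemma~\ref{lem:unit}. With $Q=SP$, define
$$R_k(x)=\big(G\mapsto Q_k(x+\eps G)\big),\qquad h_k(x)=h(R_k(x)),\qquad F_k(x)=\Sigma_k(R_k(x)).$$
The map $R=(R_k)_k$ is smooth and nonexpansive. Since $h_k\geq\zeta$, so is $F=(F_k)_k$. The mean of $R(x)$ is $S^2P(x)$, which lies within $2\eps\sqrt n$ of $P(x)$. Moreover,
$$\sum_kh_k(x)^2\leq\E\|Q(x+\eps G)-Q(x)\|^2+\eps^2\leq2\eps^2n.$$
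Hence $\|F-\sigma\circ P\|\leq4\eps\sqrt n$.

Fix $\ell$ with $j+1\leq\ell\leq m$. Absorbing $\eps G$ into the shift $y$ shows that curvature, influence and drift of $R$ are bounded by those of $Q$. By the hypotheses and Lemma~\ref{lem:flat}, applied on level $\ell-1\geq j$,
\begin{equation}\label{eq:R}
\Delta_\ell(R)\leq\delta,\qquad\Theta(R)\leq\delta,\qquad\Gamma_\ell(R)\leq C\eps^{-3}\delta.
\end{equation}

\textit{Step 2}: We compare the derivatives of $R_k$ with $h_k$, at a fixed point $x$. Let $R_{k,i}$ be the Hermite component of degree $i$ of $R_k(x)$, and put
$$s_{k,r}^2=\zeta^2+\sum_{i\geq1}i^r\|R_{k,i}\|^2,\qquad\lambda_k=s_{k,2}/h_k.$$
Then $s_{k,0}=h_k$ and $\lambda_k\geq1$. Differentiation of $Q_k(x+\eps G)$ in $G$ is $\eps$ times differentiation in $x$. The second identity in \eqref{eq:hermite} therefore gives
\begin{equation}\label{eq:lambda}
\|DR_k\|\leq\eps^{-1}\lambda_kh_k,\qquad\|D^2R_k\|\leq\eps^{-2}\lambda_kh_k.
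\end{equation}
Let $q=10m+9$. The numbers $\|R_{k,i}\|^2/h_k^2$, with $\zeta^2/h_k^2$ added at $i=1$, form a probability distribution on the positive integers, with second moment $\lambda_k^2$. Jensen's inequality gives the first of the estimates
\begin{equation}\label{eq:tail}
h_k\lambda_k^q\leq s_{k,2q},\qquad\sum_ks_{k,2q}^2\leq\eps^2+C\sum_{r=1}^{2q}\eps^{2r}\|D^rR\|^2\leq Cn.
\end{equation}
For the second, write $i^{2q}$ as a combination of falling factorials and use \eqref{eq:hermite} and \eqref{eq:smooth}.

\textit{Step 3}: We apply the chain rule. At the point $x$, put
$$d_k=\Big(\sum_i\|\partial_{\ell,i}^2R_k\|^2\Big)^{1/2},\qquad\varphi_k=\max_i\|\partial_{\ell,i}R_k\|,\qquad\eta_k=\eps^{-4}\lambda_k^2(d_k+\varphi_k).$$
Writing $\partial$ for $\partial_{\ell,i}$, and evaluating the derivatives of $\Sigma_k$ at $R_k(x)$, we have
\begin{align*}
\partial^2F_k&=D\Sigma_k[\partial^2R_k]+D^2\Sigma_k[\partial R_k,\partial R_k],\\
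\partial^3F_k&=D\Sigma_k[\partial^3R_k]+3D^2\Sigma_k[\partial R_k,\partial^2R_k]+D^3\Sigma_k[\partial R_k,\partial R_k,\partial R_k].
\end{align*}
The linear map $D\Sigma_k$ is a contraction and does not depend on $i$. By Lemma~\ref{lem:unit}, \eqref{eq:hs} and \eqref{eq:lambda},
\begin{equation}\label{eq:second}
\Big(\sum_i\|\partial_{\ell,i}^2F_k\|^2\Big)^{1/2}\leq d_k+C\,\frac{\varphi_k\|DR_k\|}{h_k}\leq d_k+C\eta_k.
\end{equation}
For $\ell=m$, multiply the formula for $\partial^3F_k$ by $\kappa(Z_m(i))$ and sum over $i$. The first terms add up to $D\Sigma_k[\mathcal AR_k]$. For the others we use $|\kappa|\leq4\eps^{-2}$ and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:third}
\|\mathcal AF_k\|\leq\|\mathcal AR_k\|+C\eps^{-2}\Big(\frac{d_k\|DR_k\|}{h_k}+\frac{\varphi_k\|DR_k\|^2}{h_k^2}\Big)\leq\|\mathcal AR_k\|+C\eta_k.
\end{equation}

\textit{Step 4}: It remains to bound $\eta_k$. If $\lambda_k\leq1/\eps$, then $\eta_k\leq\eps^{-6}(d_k+\varphi_k)$. If $\lambda_k>1/\eps$, we use $d_k+\varphi_k\leq2\eps^{-2}\lambda_kh_k$, which follows from \eqref{eq:hs} and \eqref{eq:lambda}. Together with \eqref{eq:tail} it gives
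$$\eta_k\leq2\eps^{-6}h_k\lambda_k^3\leq2\eps^{q-9}h_k\lambda_k^q\leq2N^{-1/4}s_{k,2q}.$$
Evaluate at $x=X+y$. By \eqref{eq:R} and \eqref{eq:tail}, uniformly in $y$ and $\tau$,
$$\Big(\frac1n\,\E_\tau\sum_k\eta_k^2\Big)^{1/2}\leq\eps^{-6}\big(\Delta_\ell(R)+\Gamma_\ell(R)\big)+CN^{-1/4}\leq C\eps^{-9}\delta.$$
Now \eqref{eq:R}, \eqref{eq:second} and \eqref{eq:third} bound $\Delta_\ell(F)$ and $\Theta(F)$ by $C\eps^{-9}\delta$. We choose $N_0$ so that this last constant satisfies $C\eps\leq1$.
\end{proof}

\begin{Proposition}[At Most $m-1$ Layers]\label{prop:shallow}
Every network $\Net$ on $\R^n$ with at most $m-1$ layers satisfies
$$\|\E\Net(X^0)-\E\Net(X^1)\|\leq C\,L(\Net)\,\eps\sqrt n.$$
\end{Proposition}

\begin{proof}
If $L(\Net)=0$, the network is constant. If $N<N_0$, the claim follows from $\|X^c\|\leq2\sqrt n$ by enlarging $C$. Otherwise, divide each intermediate signal by the product of the operator norms that precede it. This replaces a unit $\sigma$ by $\sigma(s\,\cdot)/s$ for some $s>0$, which is again a unit. We may thus assume that every $W_j$ is nonexpansive and $L(\Net)=1$.

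Let $k\leq m-1$ be the number of layers, $H_0(x)=x$, and $H_j=\sigma^{(j)}\circ W_j\circ H_{j-1}$. Put $F_0=H_0$. Being linear, $F_0$ has zero curvature and drift. Apply Lemma~\ref{lem:layer} to $P=W_j\circ F_{j-1}$ with $\delta=\eps^{-10(j-1)}N^{-1/4}$, successively for $j=1,\dots,k$. We obtain smooth nonexpansive maps $F_j$ with
$$\|F_j-H_j\|\leq4j\eps\sqrt n,\qquad\Delta_\ell(F_j)\leq\eps^{-10j}N^{-1/4}\quad(\ell>j),\qquad\Theta(F_j)\leq\eps^{-10j}N^{-1/4}.$$
Since $N^{-1/4}=\eps^{10m}$, we have $\Theta(F_k)\leq\eps$. Integrating \eqref{eq:drift} over $\tau$ gives $\|\E_0F_k(X)-\E_1F_k(X)\|\leq\eps\sqrt n$. By Lemma~\ref{lem:conc},
$$\|\E H_k(X^0)-\E H_k(X^1)\|\leq(8k+17)\,\eps\sqrt n.$$
The last affine map does not increase this distance.
\end{proof}

\subsection{The Depth Hierarchy}\label{sec:main}
\noindent
We say that a real function $F$ \textit{separates} two random signals $f^0,f^1$ with margin $\mu$ and confidence $\vartheta$ if, for some $b\in\R$,
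$$\Prob\big(F(f^0)\geq b+\mu\big)\geq\vartheta\qquad\text{and}\qquad\Prob\big(F(f^1)\leq b-\mu\big)\geq\vartheta.$$

\begin{Theorem}[Depth Hierarchy]\label{thm:main}
Let $m,p\geq2$ and $\mu=(600m)^{-m}$. There is $C=C(m,p)$ such that for every $N\geq2$ the nested tones $f^0,f^1$ in \eqref{eq:tone} have the following properties.
\begin{itemize}
\item[(i)] The GS average $\Phi_m$, which has $m$ layers and $L(\Phi_m)\leq1$, separates them with margin $\mu$ and confidence $1-CN^{-1/(20m)}$.
\item[(ii)] Every network $\Net:L^2(\R)\to\R^d$ with at most $m-1$ layers satisfies
$$\|\E\Net(f^0)-\E\Net(f^1)\|\leq C\,L(\Net)\,N^{-1/(40m)}.$$
\item[(iii)] Let $\Net$ be as in (ii) with $d\leq N^{m-1}$, and let $H:\R^d\to\R$ be any nonexpansive function. If $H\circ\Net$ separates the tones with margin $\mu$ and confidence $\frac14$, then
$$L(\Net)\geq N^{1/(40m)}/C.$$
\end{itemize}
\end{Theorem}

\begin{Remark}
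The network may be chosen with full knowledge of the two classes, so more training data do not help. No architecture is prescribed for $H$. In particular, (iii) covers a CNN with $m-1$ layers whose last layer has up to $N^{m-1}$ channels, followed by global average pooling and a nonexpansive classifier of any depth.
\end{Remark}

\begin{proof}
(i) The first layer of GS maps $f^c_\circ$ to $n^{-1/2}|X^c|$ on the channels $1,\dots,N$. For $\ell\geq2$ and $u\in\R^{n_{\ell-1}}$, extend the sequences $u(\mathbf j;\cdot)$ by zero and put
$$V_\ell u(\mathbf j,j;k)=U_\ell[j/K]\big(u(\mathbf j;\cdot)\big)(k),\qquad1\leq j\leq N,\quad0\leq k<K^{m-\ell}.$$
This map is nonexpansive and positively homogeneous. For $1\leq j,j'\leq N$ we have
$$\sum_{r=0}^{K-1}e^{-2\pi ijr/K}=0,\qquad\sum_{r=0}^{K-1}\cos\Big(\frac{2\pi j'r}K\Big)e^{-2\pi ijr/K}=\frac K2\,\delta_{jj'}.$$
By \eqref{eq:cos}, it follows that $V_\ell(\one+\rho B_\ell y)=\rho|y|/\sqrt2$, which gives \eqref{eq:demod}. Thus $\Phi_m(f^c_\circ)=\phi(X^c)$, with $\phi$ as in Proposition~\ref{prop:deep}. By that proposition and \eqref{eq:circ},
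$$\E\big(\Phi_m(f^c)-\E\phi(X^c)\big)^2\leq C\eps^2.$$
Let $b$ be the midpoint of $\E\phi(X^0)$ and $\E\phi(X^1)$, which are at least $4\mu$ apart, and apply Chebyshev's inequality.

(ii) The tone $f^c$ is the image of $X^c$ under a fixed linear map of norm at most $n^{-1/2}$. Absorb this map into $W_1$ and apply Proposition~\ref{prop:shallow}.

(iii) Put $z=\E\Net(f^0)$. Since $d\leq N^{m-1}\leq n/N$, part (ii) and Lemma~\ref{lem:conc} give
$$\E\big(H(\Net(f^c))-H(z)\big)^2\leq C\,L(\Net)^2\eps^2,\qquad c=0,1.$$
Let $b$ be a separating threshold. If $H(z)\leq b$, the left side is at least $\mu^2/4$ for $c=0$. Otherwise it is at least $\mu^2/4$ for $c=1$. As $\mu$ depends only on $m$, the claim follows.
\end{proof}

We now compare the two representations used in the experiments of \cite{BDH}.

\begin{Corollary}[GS Versus GT]\label{cor:gsgt}
Let $k\geq0$ and consider the nested tones with $m=k+2$. A network with $k$ layers and stability bound at most $1$, fed with the second layer of GS, separates them with margin $\mu$ and confidence $1-CN^{-1/(20m)}$.

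Let $\Net$ be a real-valued network with $k$ layers, fed with finitely many moduli of Gabor coefficients from any Gabor frame with upper frame bound $1$. If it separates the tones with margin $\mu$ and confidence $\frac14$, then $L(\Net)\geq N^{1/(40m)}/C$, whatever its number of parameters.
\end{Corollary}

\begin{proof}
For the first claim use layers $3,\dots,m$ of GS and the average in \eqref{eq:Phi}. For the second, the GT and the modulus, followed by $\Net$, form a network with $m-1$ layers and stability bound at most $L(\Net)$. Theorem~\ref{thm:main}(iii) applies.
\end{proof}

With other matrices in the cascade, the gap becomes a power of the full input dimension with the same exponent.

\begin{Corollary}[Spectrally Normalized Networks]\label{cor:relu}
Let $m\geq2$ and let $n\geq2$ be a power of two. There are two random vectors in the ball of radius $2$ in $\R^n$ with the following properties. A ReLU network with $m$ hidden layers of width $2n$ and $L\leq2^m$ separates them with margin $\mu$ and confidence $1-Cn^{-1/(20m)}$. Every real-valued network with at most $m-1$ layers that separates them with margin $\mu$ and confidence $\frac14$ has $L\geq n^{1/(40m)}/C$.
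\end{Corollary}

\begin{proof}
Take $N=n$, let every $B_\ell$ be the orthogonal Walsh--Hadamard matrix, and use the vectors $n^{-1/2}X^c$. The maps $V_\ell u=|B_\ell^{\mathsf T}(u-\gamma_{\ell-1}\one)|/\sqrt2$ satisfy \eqref{eq:demod}. Write each modulus as $|v|=v_++(-v)_+$. The splitting and the summation each have operator norm $\sqrt2$. Hence $x\mapsto\phi(\sqrt n\,x)$ is a ReLU network of the stated form. The first claim follows from Proposition~\ref{prop:deep} and Chebyshev's inequality. The second follows from Proposition~\ref{prop:shallow} and Lemma~\ref{lem:conc}, exactly as in Theorem~\ref{thm:main}(iii).
\end{proof}

\section{Discussion and Future Work}
\noindent
The analysis of tones in \cite{BDH} assigns the harmonics to the first layer and the envelopes to the second. Theorem~\ref{thm:main} continues this assignment to all depths and shows that it is forced on every stable network. For the nested tones, $m$ is the least depth at which a fixed margin can be reached with a stability bound independent of $N$, and GS attains it with fixed windows. By Corollary~\ref{cor:gsgt}, a network on the spectrogram can make up for the second scattering layer on these tones only through another layer or a polynomially large stability bound.

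The scope of the result should be kept in mind. It concerns the product of the layer norms, which is the bound used in contractivity arguments and in spectral normalization. The true Lipschitz constant of a network can be smaller, and we prove no lower bound for it. Shallow networks can also classify the tones if a very small margin is accepted. Finally, the theorem is asymptotic in $N$ and its constants are far from practical values. It makes no statement about training dynamics or about the particular datasets of \cite{BDH}.

We do not expect the exponent $1/(40m)$ to be optimal, and it is open whether it can be made independent of $m$. The lower bound allows arbitrary filters, while the separating transform uses rectangular windows without overlap. It would be of interest to adapt the cascade to prescribed smooth, overlapping windows, and to measure how many levels of nested modulation occur in recorded music.

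\end{document}
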